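# Monotone Newton-like methods of arbitrary order for the Riccati equations of linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract** Each step of Newton's method for the continuous-time, discrete-time and stochastic Riccati equations of linear-quadratic control needs a new Lyapunov operator. For $M$-matrix Riccati equations, the factorization of this operator can be reused in Chebyshev's method without losing monotone convergence. We show that this fails for the equations of control, where one Chebyshev step can destroy stability. We then construct, for every $s\ge1$, a method that uses one factorization and $s$ linear solves per step and keeps the global guarantees of Newton's method. We assume, as for Newton's method, that the initial guess is stabilizing and the Riccati inequality is solvable. The first step must have odd $s$ unless the initial residual is negative semidefinite. The iterates are then stabilizing and, from the first one on, decrease to the maximal solution, also in the critical case. The order is $s+1$ if the maximal solution is stabilizing. Moreover, the result of a single step tends to the maximal solution as $s\to\infty$ through odd values, so one factorization suffices. All results are for exact arithmetic.

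**Keywords** Algebraic Riccati equation · Stochastic control · Newton-like method · Padé approximation · Monotone convergence

**Mathematics Subject Classification** 15A24 · 65F45 · 65H10 · 93E20

## 1 Introduction

Let $A,A_1,\dots,A_p$ be real $n\times n$ matrices, let $B,B_1,\dots,B_p,L$ be real $n\times m$ matrices, and let $Q,R$ be real symmetric matrices of orders $n,m$. For symmetric $X$, put

$$
\mathcal M(X)=\begin{bmatrix}Q+A^TX+XA& L+XB\\ L^T+B^TX&R\end{bmatrix}+\sum_{l=1}^p[A_l\ \ B_l]^TX[A_l\ \ B_l].
$$

We write $\succeq$ and $\succ$ for the Loewner order. Our subject is the Riccati equation

$$
\mathcal R(X)=\mathcal M_{11}(X)-\mathcal M_{21}(X)^T\mathcal M_{22}(X)^{-1}\mathcal M_{21}(X)=0 \tag{1}
$$

on the set $\mathcal D=\{X=X^T:\mathcal M_{22}(X)\succ0\}$. For $p=0$ this is the continuous-time algebraic Riccati equation (CARE). The choice $p=1$, $A=-I/2$, $B=0$ gives the discrete-time equation. Further terms in the sum describe multiplicative noise, in either continuous or discrete time.

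A matrix $X\in\mathcal D$ determines the feedback $\Phi_X=-\mathcal M_{22}(X)^{-1}\mathcal M_{21}(X)$ and the closed-loop matrices $F=A+B\Phi_X$ and $F_l=A_l+B_l\Phi_X$. The derivative of $\mathcal R$ at $X$ is the Lyapunov operator

$$
\mathcal R'_X(Z)=F^TZ+ZF+\sum_{l=1}^pF_l^TZF_l. \tag{2}
$$

An operator of this form, acting on all square matrices of the given order, is *stable* if its eigenvalues have negative real parts. We call $X\in\mathcal D$ *stabilizing* if $\mathcal R'_X$ is stable, and *admissible* if in addition $\mathcal R(X)\preceq0$. Our standing assumption is the following.

**(H)** A stabilizing matrix exists, and $\mathcal R(\widehat X)\succeq0$ for some $\widehat X\in\mathcal D$.

In the usual situation, where $R\succ0$ and $\mathcal M(0)\succeq0$, one can take $\widehat X=0$.

The basic result on (1) goes back to Kleinman [14] and Hewer [13]. For the generality needed here, see [15] and the work of Damm and Hinrichsen [6, 7].

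**Theorem 1** *Under (H), equation (1) has a solution $S\in\mathcal D$ such that $S\succeq\widehat X$ whenever $\widehat X\in\mathcal D$ and $\mathcal R(\widehat X)\succeq0$. If Newton's method is started at any stabilizing $X_0$, then $X_1,X_2,\dots$ are admissible and decrease to $S$.*

The matrix $S$ is the maximal solution. The case where $S$ is not stabilizing is called critical.

With a direct solver, most of the work in a Newton step goes into factorizing $\mathcal R'_X$. For $M$-matrix Riccati equations, Guo [10] proved that a factorization can be reused any number of times with no loss of monotone convergence. This gives the Newton–Shamanskii methods of all orders, including Chebyshev's method. He also pointed out the value of such methods for equations with a parameter. His proof uses the fact that products of nonnegative matrices are nonnegative. The corresponding statement for the Loewner order is false, and so is the conclusion: we show in Proposition 1 that Chebyshev's method can take an admissible matrix to a non-stabilizing one.

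We prove that Theorem 1 nevertheless has a counterpart in every order. We define maps $\mathcal N_s$, each using $s$ solves with the single operator $\mathcal R'_X$, with the following properties under (H).

- Theorem 1 remains true if its steps are replaced by arbitrary steps $\mathcal N_{s_i}$, provided that $s_0$ is odd or $X_0$ is admissible (Theorem 2).
- For every stabilizing $X$, the admissible matrices $\mathcal N_1(X),\mathcal N_3(X),\dots$ decrease to $S$ (Theorem 3). Thus the operator never has to be changed.
- If $X$ is admissible and $S$ is stabilizing, the error of $\mathcal N_s(X)$ obeys a bound of conjugate gradient type. It implies that $\mathcal N_s$ has order $s+1$ (Theorem 4 and Corollary 1).

Higher-order Newton-like methods for these equations have been studied before. Hernández-Verón and Romero [12] treat the CARE. Gravell, Shames and Summers [9] give a midpoint method for the discrete-time equation. It uses two Lyapunov operators per step, and its cubic convergence is proved near the solution. Exact line search [4] improves the early Newton steps and retains quadratic convergence. Generalizations of doubling reach any order for the discrete-time equation [5], but they are not correction methods. We know of no earlier method of order above two that uses one Lyapunov operator per step and has the guarantees of Theorem 1.

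Two existing ideas enter our construction. The first is the classical connection between Padé approximation, moments and conjugate gradients [1, 2, 8]. The second is to restrict a linear-quadratic problem to a subspace of time functions. Massoudi, Opmeer and Reis [16] used this to prove monotone convergence of an ADI iteration for the CARE, and ADI-type iterations with semidefinite residuals appear in [3, 11]. Our subspace is generated by the Lyapunov operator itself and needs no shift parameters. Our proofs are algebraic and cover all cases of (1) at once.

## 2 Newton-like methods

Fix a stabilizing $X$, and put $N=-\mathcal R(X)$ and $W=\mathcal M_{22}(X)$. Define

$$
\Pi(Y)=\begin{bmatrix}F^TY+YF&YB\\ B^TY&0\end{bmatrix}+\sum_{l}[F_l\ \ B_l]^TY[F_l\ \ B_l],\qquad
\Omega_t(Y)=\begin{bmatrix}tN&0\\0&-W\end{bmatrix}+\Pi(Y),
$$

and write $\Omega=\Omega_1$. Note that $\Pi_{11}=\mathcal R'_X$.

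The substitution $u=\Phi_Xx+v$ turns the quadratic form of $-\mathcal M(X-Y)$ in $(x,u)$ into that of $\Omega(Y)$ in $z=(x,v)$. Suppose that $X-Y\in\mathcal D$, and let $K=\Phi_{X-Y}-\Phi_X$. Completing the square gives

$$
z^T\Omega(Y)z=-x^T\mathcal R(X-Y)x-(v-Kx)^T\mathcal M_{22}(X-Y)(v-Kx). \tag{3}
$$

By the implicit function theorem, the equation

$$
\mathcal R(X-Y(t))=(1-t)\mathcal R(X) \tag{4}
$$

has a symmetric solution $Y(t)=\sum_{j\ge1}Y_jt^j$ that is analytic near $t=0$. Let $K(t)=\sum_{j\ge1}K_jt^j=\Phi_{X-Y(t)}-\Phi_X$. By (3), equation (4) says that

$$
\Omega_t(Y(t))E(t)=0,\qquad E(t)=\begin{bmatrix}I\\K(t)\end{bmatrix}. \tag{5}
$$

Comparing coefficients, we obtain

$$
\begin{aligned}
\mathcal R'_X(Y_1)&=-N,\qquad
\mathcal R'_X(Y_j)=-\sum_{i=1}^{j-1}\Pi_{21}(Y_i)^TK_{j-i}\quad(j\ge2),\\
WK_j&=\Pi_{21}(Y_j)+\sum_{i=1}^{j-1}\Pi_{22}(Y_i)K_{j-i}\quad(j\ge1).
\end{aligned} \tag{6}
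$$

Each $Y_j$ costs one solve with $\mathcal R'_X$, and it is homogeneous of degree $j$ in $N$.

Newton's method takes $X$ to $X-Y_1$, and Chebyshev's method takes it to $X-Y_1-Y_2$. We replace these truncations of $Y(1)$ by matrix Padé approximants. A dagger denotes the Moore–Penrose inverse.

**Algorithm 1** Given a stabilizing $X$ and an integer $s=2k+d\ge1$ with $d\in\{0,1\}$:

1. Factorize $\mathcal R'_X$, and compute $Y_1,\dots,Y_s$ from (6).
2. Form the block column $U=(Y_{j+d})_{j=1}^k$ and the block Hankel matrix $M=(Y_{i+j+d-1}-Y_{i+j+d})_{i,j=1}^k$.
3. Put $P_s=dY_1+U^TM^\dagger U$ and $\mathcal N_s(X)=X-P_s$.

For $s=1$ the second term of $P_s$ is absent, and we have Newton's method. The next two methods are

$$
\mathcal N_2(X)=X-Y_1(Y_1-Y_2)^\dagger Y_1,\qquad
\mathcal N_3(X)=X-Y_1-Y_2(Y_2-Y_3)^\dagger Y_2 .
$$

For a CARE with $L=0$, we may estimate the cost with the counts used in [10]: $25n^3$ flops for a Schur form, $10n^3$ for each solve with it, and $2n^3$ for a matrix product. A Newton step then costs $41n^3$ flops. If $Y_2-Y_3$ is nonsingular, a step of the fourth-order method $\mathcal N_3$ costs about $70n^3$, against $82n^3$ for two Newton steps.

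The saving is larger in the stochastic case if (2) is treated by Gaussian elimination. For $m,p=O(n)$, the factorization costs $O(n^6)$, and the rest of Algorithm 1 costs $O(sn^4+s^3n^3)$. Any $s=o(n)$ therefore adds only lower-order work to a Newton step.

## 3 Monotone convergence

We use a standard consequence of Perron–Frobenius theory on the semidefinite cone [6, 7].

**Lemma 1** *Let $\mathcal A$ be an operator of the form (2), with adjoint $\mathcal A^*(V)=FV+VF^T+\sum_lF_lVF_l^T$.*

*(a) If $\mathcal A$ is stable, $Z$ is symmetric and $\mathcal A(Z)\preceq0$, then $Z\succeq0$.*

*(b) If $\mathcal A$ is not stable, then $\mathcal A^*(V)=\beta V$ for some $\beta\ge0$ and some nonzero real $V\succeq0$.*

The main idea is to enlarge the state space. Fix $k\ge0$, and consider vectors $\xi=(\xi_0,\dots,\xi_k)$ with $\xi_j\in\mathbb R^n$. We set $\xi_j=0$ for $j>k$. Put

$$
v_j=\sum_{i\ge1}K_i\xi_{j+i},\qquad z_j=(\xi_j,v_j),
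$$

and define matrices $\mathbf F,\mathbf F_l,\Sigma$ by

$$
(\mathbf F\xi)_j=F\xi_j+Bv_j,\qquad(\mathbf F_l\xi)_j=F_l\xi_j+B_lv_j,\qquad(\Sigma\xi)_j=\xi_{j+1}.
$$

In control terms, $\xi_0$ is the state of the system, and $\xi_1,\dots,\xi_k$ form an auxiliary system that generates its input $v_0$. The matrices $\mathbf F$ and $\mathbf F_l$ are block upper triangular Toeplitz, so they commute with $\Sigma$.

We identify a symmetric matrix $\mathbf Z$ with its quadratic form $\mathbf Z[\xi]=\xi^T\mathbf Z\xi$. Let

$$
\mathbf A(\mathbf Z)=\mathbf F^T\mathbf Z+\mathbf Z\mathbf F+\sum_l\mathbf F_l^T\mathbf Z\mathbf F_l .
$$

If the blocks $Z_{ij}$ of $\mathbf Z$ are symmetric, then

$$
\mathbf A(\mathbf Z)[\xi]=\sum_{i,j=0}^kz_i^T\Pi(Z_{ij})z_j . \tag{7}
$$

For any $\mathbf Z$, the $(i,j)$ block of $\mathbf A(\mathbf Z)$ is $\mathcal R'_X(Z_{ij})$ plus terms involving other blocks $Z_{i'j'}$ with $i'\le i$ and $j'\le j$. Thus $\mathbf A$ is block triangular with diagonal blocks $\mathcal R'_X$, and so **$\mathbf A$ is stable**.

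The next lemma shows that two Lyapunov equations for $\mathbf A$ are solved by the Hankel forms

$$
\mathbf H[\xi]=\sum_{i,j=0}^k\xi_i^TY_{i+j+1}\xi_j,\qquad
\mathbf G[\xi]=\sum_{i,j=1}^k\xi_i^TY_{i+j}\xi_j .
$$

**Lemma 2** *For every stabilizing $X$,*

$$
\mathbf A(\mathbf H)[\xi]=-\xi_0^TN\xi_0,\qquad \mathbf A(\mathbf G)[\xi]=-v_0^TWv_0 .
$$

*Consequently $\mathbf G\succeq0$, and $\mathbf H\succeq0$ if $N\succeq0$.*

*Proof* By (5) and symmetry,

$$
E(\tau)^T\Omega_t(Y(t))E(t)=0,\qquad E(\tau)^T\Omega_\tau(Y(\tau))E(t)=0 .
$$

Subtracting these equations and dividing by $t-\tau$ gives

$$
N+\sum_{i,j\ge0}\tau^it^jE(\tau)^T\Pi(Y_{i+j+1})E(t)=0 .
$$

Taking $\tau$ times the first equation minus $t$ times the second, and again dividing by $t-\tau$, gives

$$
K(\tau)^TWK(t)+\sum_{i,j\ge1}\tau^it^jE(\tau)^T\Pi(Y_{i+j})E(t)=0 .
$$

Apply to both identities the linear map $\sum C_{ab}\tau^at^b\mapsto\sum\xi_a^TC_{ab}\xi_b$. It replaces $t^jE(t)$ by $z_j$ and $K(t)$ by $v_0$, and acts likewise on the transposed factors in $\tau$. In view of (7), the two formulas follow. The last assertion follows from Lemma 1(a). ∎

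For $s=2k+d$ and $\eta=(\xi_1,\dots,\xi_k)$, define

$$
\mathbf J_s[\xi]=d\,\xi_0^TY_1\xi_0+2\xi_0^TU^T\eta-\eta^TM\eta .
$$

Expanding the sums shows that

$$
\mathbf J_{2k+1}=\mathbf H-\mathbf G,\qquad
\mathbf J_{2k}=\mathbf H-\mathbf G-(I-\Sigma)^T\mathbf H(I-\Sigma). \tag{8}
$$

Put $e[\xi]=0$ if $s$ is odd, and $e[\xi]=(\xi_0-\xi_1)^TN(\xi_0-\xi_1)$ if $s$ is even. For symmetric $Y$, let

$$
\Delta_Y[\xi]=\xi_0^TY\xi_0-\mathbf J_s[\xi].
$$

Since $\Sigma$ commutes with $\mathbf F$ and $\mathbf F_l$, Lemma 2 together with (7) and (8) gives the key identity

$$
\mathbf A(\Delta_Y)[\xi]=z_0^T\Omega(Y)z_0-e[\xi]. \tag{9}
$$

We can now show that Algorithm 1 produces the three properties on which Theorem 1 rests.

**Lemma 3** *Let $X$ be stabilizing, and suppose that $s$ is odd or $\mathcal R(X)\preceq0$. Let $\widehat X\in\mathcal D$ satisfy $\mathcal R(\widehat X)\succeq0$. Then $M\succeq0$, and*

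$$
x^TP_sx=\max\{\mathbf J_s[\xi]:\xi_0=x\}\qquad\text{for all }x. \tag{10}
$$

*The matrix $\widetilde X=\mathcal N_s(X)$ has the following properties:*

*(a) $\widetilde X\succeq\widehat X$, and $\widetilde X\in\mathcal D$;*

*(b) $\mathcal R(\widetilde X)\preceq0$;*

*(c) $\widetilde X$ is stabilizing.*

*Proof* The hypothesis ensures that $e\succeq0$. Let $\widehat Y=X-\widehat X$. By (3) we have $\Omega(\widehat Y)\preceq0$. Hence (9) and Lemma 1(a) give $\Delta_{\widehat Y}\succeq0$.

It follows that $M\succeq0$ and that the range of $U$ lies in the range of $M$. So $\mathbf J_s$ attains its maximum over $\eta$ at $\eta=M^\dagger U\xi_0$. This proves (10), and also $P_s\preceq\widehat Y$. Since $\mathcal M_{22}$ is order preserving, (a) follows.

To prove (b), put $\Delta=\Delta_{P_s}$, $\widetilde K=\Phi_{\widetilde X}-\Phi_X$ and $\widetilde W=\mathcal M_{22}(\widetilde X)$. By (10), $\Delta\succeq0$, and every $x\in\mathbb R^n$ equals $\xi_0$ for some $\xi\in\ker\Delta$. By (3) and (9),

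$$
\mathbf A(\Delta)[\xi]=-\xi_0^T\mathcal R(\widetilde X)\xi_0-(v_0-\widetilde K\xi_0)^T\widetilde W(v_0-\widetilde K\xi_0)-e[\xi] \tag{11}
$$

for all $\xi$. If $\xi\in\ker\Delta$, the left side equals $\sum_l\Delta[\mathbf F_l\xi]$. For such $\xi$ we therefore have

$$
-\xi_0^T\mathcal R(\widetilde X)\xi_0=\sum_l\Delta[\mathbf F_l\xi]+(v_0-\widetilde K\xi_0)^T\widetilde W(v_0-\widetilde K\xi_0)+e[\xi]. \tag{12}
$$

All terms on the right are nonnegative, which proves (b).

It remains to prove (c). The operator $\widetilde{\mathcal A}=\mathcal R'_{\widetilde X}$ has the coefficients $\widetilde F=F+B\widetilde K$ and $\widetilde F_l=F_l+B_l\widetilde K$. Suppose that it is not stable, and take $\beta$ and $V$ from Lemma 1(b).

Let $\widetilde E=\begin{bmatrix}I\\\widetilde K\end{bmatrix}$. Then $\widetilde E^T\Pi(Y)\widetilde E=\widetilde{\mathcal A}(Y)$ for symmetric $Y$, and (3) gives

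$$
\widetilde{\mathcal A}(\widetilde X-\widehat X)=\widetilde E^T\Omega(\widehat Y)\widetilde E-\widetilde E^T\Omega(P_s)\widetilde E\preceq\mathcal R(\widetilde X).
$$

Taking the inner product with $V$ and using (a) and (b), we get

$$
0\le\beta\operatorname{tr}\big(V(\widetilde X-\widehat X)\big)\le\operatorname{tr}\big(V\mathcal R(\widetilde X)\big)\le0 .
$$

Thus $\mathcal R(\widetilde X)$ vanishes on the range $\mathcal V$ of $V$.

The space $\mathcal V$ is invariant under $\widetilde F$ and all $\widetilde F_l$. Indeed, let $Vy=0$. Then $y^T\widetilde{\mathcal A}^*(V)y=0$ gives $V\widetilde F_l^Ty=0$ for all $l$, after which $\widetilde{\mathcal A}^*(V)y=0$ gives $V\widetilde F^Ty=0$.

Now let $\mathcal U=\{\xi\in\ker\Delta:\xi_0\in\mathcal V\}$, and take $\xi\in\mathcal U$. The left side of (12) vanishes, so

$$
\Delta\mathbf F_l\xi=0,\qquad v_0=\widetilde K\xi_0,\qquad e[\xi]=0 .
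$$

Each of the three forms on the right of (11) is semidefinite and vanishes at $\xi$, so its matrix annihilates $\xi$. Therefore

$$
0=\mathbf A(\Delta)\xi=\Delta\mathbf F\xi .
$$

Moreover, $(\mathbf F\xi)_0=\widetilde F\xi_0$ and $(\mathbf F_l\xi)_0=\widetilde F_l\xi_0$ lie in $\mathcal V$. We conclude that $\mathcal U$ is invariant under $\mathbf F$ and all $\mathbf F_l$. The map $\xi\mapsto\xi_0$ takes $\mathcal U$ onto $\mathcal V$ and intertwines these matrices with $\widetilde F$ and $\widetilde F_l$.

Consequently, the span of the matrices $\xi\zeta^T$ with $\xi,\zeta\in\mathcal U$ is invariant under $\mathbf A^*$. The map $\mathbf Z\mapsto Z_{00}$ takes this span onto a space containing $V$, and on the span it intertwines $\mathbf A^*$ with $\widetilde{\mathcal A}^*$. So $\beta\ge0$ is an eigenvalue of $\mathbf A^*$. This contradicts the stability of $\mathbf A$. ∎

Additional solves never make the result worse.

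**Lemma 4** *Assume (H). If $X$ is stabilizing, then $P_1\preceq P_3\preceq P_5\preceq\cdots$. If $X$ is admissible, then $0\preceq P_1\preceq P_2\preceq P_3\preceq\cdots$.*

*Proof* Setting $\xi_k=0$ in $\mathbf J_{2k+1}$ gives $\mathbf J_{2k-1}$, so the first assertion follows from (10).

Let $N\succeq0$. Then $\mathbf H\succeq0$ by Lemma 2. Hence $P_1=Y_1\succeq0$, and (8) gives $P_{2k}\preceq P_{2k+1}$. Finally, for

$$
\xi=(\xi_0,\dots,\xi_{k-1},0),\qquad\zeta=(\xi_0,\xi_0,\xi_1,\dots,\xi_{k-1}),
$$

expansion gives $\mathbf J_{2k}[\zeta]-\mathbf J_{2k+1}[\xi]=\mathbf G[\zeta-\xi]\ge0$. By (10), $P_{2k-1}\preceq P_{2k}$. ∎

Our main result follows.

**Theorem 2** *Assume (H), and let $X_0$ be any stabilizing matrix. Let $s_0,s_1,\dots$ be positive integers, with $s_0$ odd unless $\mathcal R(X_0)\preceq0$. Then the iteration*

$$
X_{i+1}=\mathcal N_{s_i}(X_i)
$$

*is well defined, $X_i$ is admissible for all $i\ge1$, and*

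$$
X_1\succeq X_2\succeq\cdots\succeq S,\qquad\lim_{i\to\infty}X_i=S .
$$

*Proof* Let $\widehat X\in\mathcal D$ satisfy $\mathcal R(\widehat X)\succeq0$. By Lemma 3 and induction, $X_i$ is admissible and $X_i\succeq\widehat X$ for $i\ge1$. Let $Y_1^{(i)}$ be the Newton correction at $X_i$. Lemma 4 gives

$$
X_i-X_{i+1}\succeq Y_1^{(i)}\succeq0\qquad(i\ge1).
$$

So the sequence has a limit $X_\infty\succeq\widehat X$, which lies in $\mathcal D$, and $Y_1^{(i)}\to0$. Since $\mathcal R(X_i)=\mathcal R'_{X_i}(Y_1^{(i)})$, we obtain $\mathcal R(X_\infty)=0$. As $\widehat X$ was arbitrary, $X_\infty$ is the maximal solution. ∎

The proof does not use Theorem 1, which is the case $s_i=1$. It applies without change in the critical case.

## 4 Convergence with one factorization

We now keep $X$ fixed and let $s$ grow. Since $\mathcal R(X)$ may be indefinite and the series $\sum Y_j$ may diverge, we need a representation of $X-S$ that does not depend on summing this series.

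**Theorem 3** *Assume (H), and let $X$ be any stabilizing matrix. Then the admissible matrices $\mathcal N_1(X),\mathcal N_3(X),\mathcal N_5(X),\dots$ decrease to $S$. If $X$ is admissible, the same holds for the whole sequence $\mathcal N_s(X)$.*

*Proof* By Lemmas 3 and 4, it is enough to identify the limit of $P_{2k+1}$. We know that $P_{2k+1}\preceq X-S$.

Fix $x\in\mathbb R^n$. Since $\mathbf G\succeq0$ for every $k$, all Hankel matrices of the sequence $x^TY_{j+2}x$, $j\ge0$, are positive semidefinite. By Hamburger's theorem [1], there is a positive measure $\nu$ on $\mathbb R$ with

$$
x^TY_{j+2}x=\int\lambda^j\,d\nu(\lambda)\qquad(j\ge0).
$$

The moments grow at most geometrically, because $Y(t)$ is analytic near $0$. So $\nu$ has compact support and is unique. The inequality $M\succeq0$ for odd $s$ gives $\int(1-\lambda)q^2\,d\nu\ge0$ for every real polynomial $q$. By the Weierstrass theorem, $\nu$ is supported in $(-\infty,1]$.

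In (10), take $\xi_j=c_jx$ for $j\ge1$, and put $q(\lambda)=\sum_{j=1}^kc_j\lambda^{j-1}$. This gives

$$
x^TP_{2k+1}x\ge x^TY_1x+\int\big(2q-(1-\lambda)q^2\big)\,d\nu . \tag{13}
$$

The function $q=(1+\varepsilon-\lambda)^{-1}$ satisfies $2q-(1-\lambda)q^2\ge q$ on the support of $\nu$. Approximating it uniformly by polynomials and then letting $\varepsilon\downarrow0$, we find

$$
x^TY_1x+\int\frac{d\nu}{1-\lambda}\le\lim_{k\to\infty}x^TP_{2k+1}x\le x^T(X-S)x . \tag{14}
$$

For small $t$ we have

$$
x^TY(t)x=t\,x^TY_1x+t^2\int\frac{d\nu}{1-t\lambda}.
$$

By polarization, this formula continues $Y(t)$ analytically along $[0,1)$. It also shows that $Y(t)/t$ is increasing. By (14), $Y(t)/t$ has a limit $Y(1)\preceq X-S$ as $t\uparrow1$. Thus

$$
X-Y(t)\succeq(1-t)X+tS\qquad(0\le t\le1),
$$

so $X-Y(t)\in\mathcal D$. Equation (4) therefore holds on $[0,1)$ by analytic continuation, and at $t=1$ by continuity.

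Hence $X-Y(1)$ is a solution of (1) with $X-Y(1)\succeq S$. By maximality it equals $S$, and equality holds throughout (14). ∎

The same representation gives a bound that does not involve the dimensions.

**Theorem 4** *Let $X$ be admissible, and suppose that $-\mathcal R(X)\preceq\kappa\,\mathcal R(\widehat X)$ for some $\widehat X\in\mathcal D$ and $\kappa>0$. Then, for all $s\ge1$,*

$$
0\preceq\mathcal N_s(X)-S\preceq4\rho^{\,s}(X-S),\qquad
\rho=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}.
$$

*Proof* Fix $x$, and let $\nu$ be as above. Replace $Q$ by $Q-N/\kappa$. The new equation satisfies (H) with the same $X$ and $\widehat X$. Its coefficients are $(1+1/\kappa)^jY_j$, by homogeneity. Applying the support statement above to the new equation shows that $\nu$ is supported in $(-\infty,g^2]$, where $g^2=\kappa/(1+\kappa)$.

Since $\mathbf H\succeq0$, there is also a compactly supported positive measure $\mu$ with moments $x^TY_{j+1}x$, $j\ge0$. Uniqueness gives $\lambda\,d\mu=d\nu$, so $\mu$ is supported in $[0,g^2]$. Equality in (14) now reads

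$$
x^T(X-S)x=\int\frac{d\mu}{1-\lambda}.
$$

Let $s=2k+d$, and let $r$ be a real polynomial of degree at most $k$ with $r(1)=1$. Write $r=1-(1-\lambda)q$, and choose $\xi$ from $q$ as in (13). For either value of $d$,

$$
\mathbf J_s[\xi]=\int\frac{1-\lambda^dr(\lambda)^2}{1-\lambda}\,d\mu .
$$

It follows from (10) that

$$
x^T(\mathcal N_s(X)-S)x\le\int\frac{\lambda^dr(\lambda)^2}{1-\lambda}\,d\mu .
$$

The Chebyshev polynomial $T_s$ has the parity of $s$, so we can choose $r$ such that

$$
\theta^dr(\theta^2)=\frac{T_s(\theta/g)}{T_s(1/g)} .
$$

Then $\lambda^dr(\lambda)^2\le T_s(1/g)^{-2}\le4\rho^s$ on $[0,g^2]$, which proves the bound. ∎

For example, suppose that $L=0$, $R\succ0$ and $Q\succ0$. Then we may take $\widehat X=0$ and any $\kappa>0$ with $-\mathcal R(X)\preceq\kappa Q$. One factorization and $\lceil\frac12\sqrt{1+\kappa}\,\ln(4/\varepsilon)\rceil$ solves reduce the error of an admissible $X$ by the factor $\varepsilon\in(0,1)$.

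**Corollary 1** *Assume (H), and suppose that $S$ is stabilizing. There is an $\alpha>0$ such that, for every admissible $X$ and every $s\ge1$,*

$$
\|\mathcal N_s(X)-S\|_2\le4\left(\frac{\|\mathcal R(X)\|_2}{4\alpha}\right)^{s}\|X-S\|_2 .
$$

*In particular, the iteration of Theorem 2 with $s_i=s$ for $i\ge1$ converges with order at least $s+1$.*

*Proof* Let $\mathcal R'_S(Z)=I$. For small $\varepsilon>0$, the matrix $\widehat X=S+\varepsilon Z$ lies in $\mathcal D$ and satisfies $\mathcal R(\widehat X)\succeq\alpha I$ for some $\alpha>0$. Apply Theorem 4 with $\kappa\downarrow\|\mathcal R(X)\|_2/\alpha$, and note that $\rho\le\kappa/4$. Finally, $\|\mathcal R(X)\|_2=O(\|X-S\|_2)$ near $S$. ∎

For equations with a parameter in the constant term, the solves can be shared as well as the factorization.

**Corollary 2** *Let $X$ be a stabilizing solution of (1), and let $Q_1$ be symmetric. Compute $Y_1,Y_2,\dots$ from (6) with $N=-Q_1$. Let $\tau$ be any real number for which the equation $\mathcal R(Z)+\tau Q_1=0$ has a solution in $\mathcal D$. Then steps 2 and 3 of Algorithm 1, applied to the matrices $\tau^jY_j$ with $s=1,3,5,\dots$, give admissible matrices for that equation. They decrease to its maximal solution.*

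*Proof* The matrix $X$ is stabilizing for the new equation and has residual $\tau Q_1$. The claim follows from Theorem 3 and the homogeneity of the $Y_j$. ∎

The parameter $\tau$ need not be small, and it may have either sign.

## 5 Examples

*Example 1* Let $\mathcal R(x)=1-x^2$ and $x>1$. Then $x-Y(t)=\sqrt{x^2-t(x^2-1)}$. The classical formula for the Padé approximants of the square root [2] gives

$$
\frac{\mathcal N_s(x)-1}{\mathcal N_s(x)+1}=\left(\frac{x-1}{x+1}\right)^{s+1}.
$$

In particular, $\mathcal N_2$ is Halley's method for this equation. Theorem 4 applies with $\widehat X=0$ and $\kappa=x^2-1$, which gives $\rho=(x-1)/(x+1)$. So neither the order $s+1$ nor the rate $\rho$ can be improved.

*Example 2* Consider the CARE with $Q=0$, $L=0$, $R=1$ and

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
$$

This is a critical case, with $S=0$. The matrix $X=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ is admissible, and (6) gives

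$$
Y_1=\frac14\begin{bmatrix}7&2\\2&3\end{bmatrix},\qquad
Y_2=\frac1{64}\begin{bmatrix}5&8\\8&13\end{bmatrix},\qquad
Y_3=\frac1{512}\begin{bmatrix}19&32\\32&55\end{bmatrix}.
$$

Chebyshev's method already loses admissibility here, since

$$
\mathcal R(X-Y_1-Y_2)=-\frac1{4096}\begin{bmatrix}576&904\\904&1417\end{bmatrix}
$$

has negative determinant. In contrast,

$$
\mathcal N_2(X)=\frac1{3169}\begin{bmatrix}454&1041\\1041&3078\end{bmatrix},\qquad
\mathcal N_3(X)=\frac1{40}\begin{bmatrix}1&4\\4&21\end{bmatrix}
$$

are admissible. Table 1 compares the errors. In this example, $\mathcal N_3$ with one factorization gives a smaller error than three Newton steps.

**Table 1** Trace of the error for Example 2, rounded from exact values

| Number of solves | 1 | 2 | 3 |
|---|---|---|---|
| Newton (one factorization per solve) | 1.500 | 0.925 | 0.602 |
| Newton–Shamanskii (one factorization) | 1.500 | 1.219 | 1.056 |
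| Algorithm 1 (one factorization) | 1.500 | 1.115 | 0.550 |

Finally, we show that Chebyshev's method can lose stability itself. For the CARE, this method coincides with the Newton–Shamanskii method with two solves. The proof establishes existence only, and we have not tried to make the dimension small.

**Proposition 1** *There are a CARE with $L=0$, $R=I$, $Q\succ0$ and an admissible $X$ for which $X-Y_1-Y_2$ is not stabilizing.*

*Proof* We use complex matrices. Replacing each by its real representation of twice the size then gives a real example.

Let $F$ have its eigenvalues in the open left half-plane, let $b$ be a column vector and $c$ a row vector, and suppose that

$$
w(\omega)=|c(i\omega I-F)^{-1}b|^2\le\tfrac34\qquad(\omega\in\mathbb R).
$$

For $\mathcal R(X)=F^*X+XF-Xbb^*X-c^*c$, the matrix $X=0$ is admissible. The strict bounded real lemma [17] provides $\widehat X$ with $\mathcal R(\widehat X)\succ0$. Translating the unknown by $\widehat X$ gives an equivalent CARE with $Q\succ0$, and Chebyshev's method commutes with this translation. It therefore suffices to find $F,b,c$ for which $F+bb^*(Y_1+Y_2)$ has an eigenvalue in the open right half-plane.

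Put $\varphi_j(z)=b^*Y_j(zI-F)^{-1}b$. Every zero of $\psi=1-\varphi_1-\varphi_2$ in the right half-plane is such an eigenvalue. On the imaginary axis, the Lyapunov equations for $Y_1$ and $Y_2$ give

$$
2\operatorname{Re}\varphi_1=w,\qquad2\operatorname{Re}\varphi_2=|\varphi_1|^2 .
$$

Hence $2\operatorname{Re}(\varphi_2+\varphi_1^2/2)=w^2/2$. Define

$$
(\mathcal Kf)(z)=\frac1{2\pi}\int_{\mathbb R}\frac{f(\omega)}{z-i\omega}\,d\omega .
$$

A strictly proper rational function $\varphi$ with poles in the open left half-plane equals $\mathcal K(2\operatorname{Re}\varphi)$ for $\operatorname{Re}z>0$. So $\psi=\psi_w$, where

$$
\psi_w=1-\mathcal Kw+\tfrac12(\mathcal Kw)^2-\tfrac12\mathcal K(w^2).
$$

Consider first the step function $w$ that equals $\frac12$ on $[1,e^{2\pi a_1}]$, equals $\frac14$ on $[-e^{2\pi a_2},-1]$, and vanishes elsewhere. Then $\psi_w$ is analytic near $0$, and

$$
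\psi_w(0)=1-\frac{\sigma_1^2}2-i\Big(\sigma_1+\frac{\sigma_2}2\Big),\qquad
\sigma_1=\frac{a_1}2-\frac{a_2}4,\qquad \sigma_2=\frac{a_1}4-\frac{a_2}{16}.
$$

At $(a_1,a_2)=(18\sqrt2,40\sqrt2)$ we have $\sigma_1=-\sqrt2$ and $\sigma_2=2\sqrt2$, so $\psi_w(0)=0$. The real Jacobian of $(a_1,a_2)\mapsto\psi_w(0)$ is nonsingular there. By the implicit function theorem, nearby values of $a_1,a_2$ give a zero of $\psi_w$ at a small $z_0>0$. Fix such values.

Let $m_1,m_2$ be the midpoints and $r_1,r_2$ the half-lengths of the two intervals, and put

$$
w_j(\omega)=\frac{1/2}{1+((\omega-m_1)/r_1)^{2j}}+\frac{1/4}{1+((\omega-m_2)/r_2)^{2j}} .
$$

Each $w_j$ is rational, satisfies $0<w_j\le\frac34$, and vanishes at infinity. By spectral factorization, it arises from some $F,b,c$ as above.

As $j\to\infty$, we have $w_j\to w$ and $w_j^2\to w^2$ in $L^1$. So $\psi_{w_j}\to\psi_w$ locally uniformly in the right half-plane. The function $\psi_w$ is not identically zero, since it tends to $1$ as $z\to+\infty$. By Hurwitz's theorem, $\psi_{w_j}$ has a zero in the right half-plane for all large $j$. ∎

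## 6 Conclusions

For the Riccati equations of linear-quadratic control, reusing a factorization in the Newton–Shamanskii manner can destroy stability. Combining the same number of solves in a Padé approximant avoids this. Under the hypotheses of the theorem of Kleinman and its extensions, and with an odd first step, the resulting methods converge monotonically through stabilizing iterates. They attain any prescribed order when the maximal solution is stabilizing, and they can approach the maximal solution with a single factorization even when it is not.

The Hankel matrix in Algorithm 1 can be ill conditioned, particularly for large $s$. We have not analyzed rounding errors, and a numerically stable implementation remains to be developed.
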